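\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cortex}{\textsc{Cortex}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Longest Input First: A Short Proof of\\
Finite-Set Interpolation by Gated Feed-Forward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias-free gated feed-forward branch with $n$ channels can fit arbitrary
targets on $n$ inputs, provided that no input is zero and no two agree up to
sign. Zhang et al.\ proved this for a family containing SiLU and
tanh-approximate GELU, as the capacity theorem behind \cortex. We give a
shorter proof from two inequalities. Any linear obstruction to interpolation,
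tested along its longest input, expresses the activation through its values at
contracted arguments, and a smooth function with this property is a polynomial.
The proof needs no generic projection, tail asymptotics, induction, or
analyticity. It establishes the full theorem at the same width and extends it
to every smooth non-polynomial activation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model can keep what it has learned from a context only if its parameters can
represent the resulting change in behavior. \cortex~\cite{cortex} supplies such
parameters by appending gated channels to a feed-forward network (FFN), an
update its authors call a \emph{Structural expansion}. Their main theorem
\cite[Theorem~A.2]{cortex} says that one channel per hidden state suffices to
produce any prescribed corrections on finitely many states that are nonzero and
distinct up to sign.

The difficulty is that the channels have no biases. A threshold cannot be placed
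between two inputs on the same ray, such as $u$ and $2u$, so these must be told
apart by rescaling the activation. The original proof projects all inputs onto a
generic line, removes the limiting values of the sigmoid gates, and eliminates
the remaining terms in order of their exponential decay. A power-series argument
from the study of neuron independence \cite{zzl23,zzl24} can replace the decay
estimates, but it keeps the generic line and brings in analyticity.

We avoid both ingredients, and organize the proof around three questions.
\textbf{1)} \emph{What must be ruled out?} As in the earlier proofs, a linear
relation satisfied by the outputs of every channel.
\textbf{2)} \emph{Where should the relation be tested?} Along the longest input
that occurs in it. Only one input has to be separated from the rest, and the
longest one supplies its own separating direction.
\textbf{3)} \emph{How does the contradiction arise?} After enough
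differentiations, the relation bounds the maximum modulus of a derivative of the
activation by half of itself.

Our \textbf{contributions} are:
\textbf{1)} a short, self-contained proof of the \cortex\ theorem that uses only
linear algebra and one-variable calculus (\S\ref{sec:proof});
\textbf{2)} by the same proof, an extension to all smooth non-polynomial
activations, which are exactly the smooth activations for which the theorem
holds (\S\ref{sec:analysis}); and
\textbf{3)} as a supplement, closed-form weights for the \cortex\ activations
with a single free scalar (Appendix~\ref{app:explicit}).

\section{Problem Formulation}
\label{sec:formulation}

\paragraph{Notation.}
Fix an activation $\varphi:\R\to\R$, applied entrywise to vectors, and write
$\|\cdot\|$ for the Euclidean norm. A bias-free gated branch~\cite{shazeer} of
width $k$ is the map
\begin{equation}
 R(u)=D\bigl[(Uu)\odot\varphi(Gu)\bigr],\qquad
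 U,G\in\R^{k\times d},\quad D\in\R^{d\times k},
 \label{eq:branch}
\end{equation}
where $\odot$ is the entrywise product. We call inputs
$u_1,\dots,u_n\in\R^d$ \emph{admissible} if none is zero and no two are equal or
opposite. Their targets $\delta_1,\dots,\delta_n\in\R^d$ are the columns of a
matrix $\Delta$.

\paragraph{Channel vectors.}
A channel with up weight $a\in\R^d$ and gate weight $g\in\R^d$ produces on these
inputs the \emph{channel vector}
\begin{equation}
 f(a,g)=\bigl((a^\top u_i)\,\varphi(g^\top u_i)\bigr)_{i=1}^n\in\R^n .
 \label{eq:channel}
\end{equation}
If $\Phi$ is the matrix whose rows are the channel vectors of a branch, the
requirement $R(u_i)=\delta_i$ for all $i$ reads $D\Phi=\Delta$.

\paragraph{The \cortex\ activations.}
The activations treated in \cite{cortex} are
\begin{equation}
 \varphi(s)=\frac{s}{1+e^{-\eta s-\zeta s^3}},\qquad \eta>0,\quad\zeta\ge0.
 \label{eq:family}
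\end{equation}
Each is smooth, meaning infinitely differentiable. None is a polynomial, because
each tends to $0$ as $s\to-\infty$ without vanishing identically. The main proof
uses nothing else about them.

\section{Longest Input First: From a Linear Relation to a Contraction}
\label{sec:proof}

\begin{theorem}[Finite-set interpolation with a smooth gate]
\label{thm:main}
Suppose that $\varphi:\R\to\R$ is smooth and not a polynomial, and that
$u_1,\dots,u_n\in\R^d$ are admissible. Then, for all targets
$\delta_1,\dots,\delta_n\in\R^d$ and every width $k\ge n$, some branch
\eqref{eq:branch} satisfies $R(u_i)=\delta_i$ for $i=1,\dots,n$.
\end{theorem}

Taking $\varphi$ from \eqref{eq:family} gives exactly Theorem~A.2 of
\cite{cortex}.

\begin{proof}
\emph{What to rule out.}
It is enough that the channel vectors span $\R^n$. Then $n$ of them are the rows
of an invertible matrix $\Phi$; we take $D=\Delta\Phi^{-1}$ and give any further
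channels zero weights. So suppose that some $c\ne0$ is orthogonal to every
channel vector.

\smallskip\noindent
\emph{Where to test.}
Discard the inputs with $c_i=0$, relabel the rest so that $u_1$ has the largest
norm, and scale $c$ so that $c_1=-1$. Put $a=u_1/\|u_1\|^2$ and
$\lambda_i=a^\top u_i$. Then $\lambda_1=1$, while $|\lambda_i|<1$ for $i>1$,
because for both signs
\begin{equation}
 0<\|u_1\pm u_i\|^2\le 2\|u_1\|^2\,(1\pm\lambda_i).
 \label{eq:longest}
\end{equation}
Orthogonality of $c$ to $f(a,ta)$ says that
\begin{equation}
 \varphi(t)=\sum_{i>1}c_i\lambda_i\,\varphi(\lambda_i t)
 \qquad\text{for all }t\in\R.
 \label{eq:dilation}
\end{equation}

\noindent
\emph{How to conclude.}
Fix an integer $m\ge1$ with $\sum_{i>1}|c_i|\,|\lambda_i|^{m+1}\le\frac12$.
Differentiating \eqref{eq:dilation} $m$ times and using $|\lambda_it|\le|t|$
gives, for every $T>0$,
\begin{equation}
 \max_{|t|\le T}|\varphi^{(m)}(t)|\le\tfrac12\max_{|t|\le T}|\varphi^{(m)}(t)|.
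 \label{eq:contraction}
\end{equation}
Hence $\varphi^{(m)}\equiv0$ and $\varphi$ is a polynomial, a contradiction.
\end{proof}

\section{Comparison and Analysis}
\label{sec:analysis}

The proof is now complete. We examine it through three further questions.
\textbf{RQ1:} Which steps of the earlier arguments does it remove?
\textbf{RQ2:} Are the assumptions on the activation needed?
\textbf{RQ3:} Can the weights be written down?

\begin{table}[ht]
\centering\small
\caption{\textbf{Three ways to show that the channel vectors span $\R^n$.}
All three finish by inverting a matrix of channel vectors. The middle column
adapts an argument published for ungated neurons.}
\label{tab:compare}
\medskip
\begin{tabularx}{\linewidth}{@{}lYYY@{}}
\toprule
 & \textbf{Tail decay}~\cite{cortex}
 & \textbf{Power series}~\cite{zzl23,zzl24}
 & \textbf{This proof}\\
\midrule
Direction
 & Generic, avoiding a union of hyperplanes
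 & Generic, avoiding a union of hyperplanes
 & One of the inputs\\
\addlinespace
Facts about $\varphi$
 & Limits, reflection identity, and decay rate of the gate
 & Analytic and non-polynomial, hence infinitely many nonzero Taylor
   coefficients at $0$
 & Smooth and non-polynomial\\
\addlinespace
Contradiction
 & Subtract a limit, sort the decay rates, then take one limit per input
 & Equate coefficients, then find a dominant term along a subsequence
 & Inequality \eqref{eq:contraction} for a single $m$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{RQ1: Neither a generic direction nor an expansion of $\varphi$ is needed.}
Both earlier arguments first show that some direction gives all the inputs
nonzero projections of distinct sizes (Table~\ref{tab:compare}). We choose the
direction after seeing the relation, and it does much less: the numbers
$\lambda_i$ with $i>1$ may vanish, coincide, or be opposite. Parallel inputs and
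ties in norm are covered by \eqref{eq:longest} without separate cases.

Both earlier arguments then study $\varphi$ near one location, infinity or the
origin, and must check that it is nondegenerate there. This is what calls for
the tail estimates in one and for analyticity and the identity theorem in the
other. Inequality \eqref{eq:contraction} instead shows that a derivative vanishes
everywhere, which contradicts the hypothesis directly. For example, a nonzero
smooth bump supported in $[1,2]$ vanishes near both locations, yet
Theorem~\ref{thm:main} applies to it.

\paragraph{RQ2: Neither assumption on the activation can be dropped.}
Let $d=1$. If $\varphi$ is a polynomial of degree at most $r$, every branch is a
polynomial of degree at most $r+1$, so no width fits arbitrary targets at $r+3$
distinct positive inputs. A finite order of smoothness is also insufficient.
The activation $\max(s,0)^{r+1}$ is $C^r$ and non-polynomial, but it forces
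$R(2u)=2^{r+2}R(u)$.

\paragraph{RQ3: The rescaled inputs can serve as the weights.}
The proof tests only channels whose up and gate weights are multiples of one
input. For the family \eqref{eq:family}, one such channel per input suffices,
with a common gate scale. If $U$ has rows $u_j^\top/\|u_j\|^2$, then $G=tU$
works for all real $t$ outside a discrete set
(Proposition~\ref{prop:explicit}).

\section{Related Work}
\label{sec:related}

\paragraph{Finite-set interpolation.}
The theorem for the family \eqref{eq:family} is due to Zhang et
al.~\cite{cortex}. We keep their reduction to an invertible feature matrix and
their use of a gate weight proportional to the up weight. The reduction is
classical for networks with biases \cite[\S5]{pinkus}. Madden and Thrampoulidis
\cite{madden} obtain smaller widths for ungated networks with scalar outputs, on
generic rather than arbitrary admissible inputs.

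\paragraph{Linear independence of neurons.}
After exchanging inputs and weights, the spanning claim becomes a question of
linear independence of neurons. Zhang, Zhang, and Luo treat bias-free analytic
neurons by generic projection and power series
(\cite[Corollary~3.1]{zzl23}, \cite[Lemma~3.1]{zzl24}); see also
\c{S}im\c{s}ek et al.~\cite{simsek}. Their argument carries over to
\eqref{eq:channel} and is the shortest earlier route to the \cortex\ theorem
that we know. We take from it the principle that high derivatives single out the
largest dilation. Carvalho et al.\ \cite[Theorem~3]{carvalho} also show that a
linear relation forces the activation to be a polynomial. They need only
continuity, but assume pairwise non-proportional inputs, which excludes the pair
$u,2u$.

\paragraph{Extremal and contraction arguments.}
Both devices in our proof are old. That a longest vector of a finite set is
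separated from the others by its own direction is a standard fact of convex
geometry. Differentiating a functional equation until a maximum is bounded by
half of itself is the device in Artin's proof of the reflection formula for the
gamma function \cite{artin}, a relative of the Herglotz trick. Our contribution
is to combine them: the longest input produces exactly the kind of equation to
which Artin's device applies.

\section{Conclusion and Future Work}

Finite-set interpolation by a bias-free gated branch follows from inequalities
\eqref{eq:longest} and \eqref{eq:contraction}, and it does not depend on the
sigmoid form of the gate. Like the original theorem, the result is about exact
representation and gives no bound on the size of the weights. Future work could
bound the condition number of the feature matrix in terms of the separation of
the inputs.

\appendix
\section{Closed-form weights for the Cortex activations}
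\label{app:explicit}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It combines
inequality \eqref{eq:longest} with the complex poles of the activation, a tool
familiar from the identifiability of sigmoid networks \cite{asm,fefferman}.

\begin{proposition}[One channel along each input]
\label{prop:explicit}
Let $\varphi$ be as in \eqref{eq:family} and let $u_1,\dots,u_n$ be admissible.
Let $U\in\R^{n\times d}$ have rows $u_j^\top/\|u_j\|^2$, let $G=tU$, and let
$\Phi(t)$ be the resulting matrix of channel vectors. Then $\Phi(t)$ is
invertible for all but finitely many $t$ in each bounded real interval. For
every such $t$, the choice $D=\Delta\Phi(t)^{-1}$ fits all the targets.
\end{proposition}

\begin{proof}
Order the inputs by nondecreasing norm and put
$\lambda_{ji}=u_j^\top u_i/\|u_j\|^2$, so that
$\Phi(t)_{ji}=\lambda_{ji}\varphi(\lambda_{ji}t)$. We have $\lambda_{jj}=1$, and
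\eqref{eq:longest} with $u_j$ in place of $u_1$ gives $|\lambda_{ji}|<1$ for
$i<j$.

Formula \eqref{eq:family} defines a meromorphic function on $\mathbb C$. Its
poles are the points where $\eta s+\zeta s^3$ is an odd multiple of
$\pi\sqrt{-1}$. Such points exist and none is real. Each pole has order at most
three, since $1+e^{-w}$ has only simple zeros. Among the poles of highest order,
let $p$ be one of least modulus. For real $\lambda$, the ratio
$\varphi(\lambda t)/\varphi(t)$ has a finite limit as $t\to p$, because no pole
has higher order than $p$. The limit is zero when $|\lambda|<1$, because
$\lambda p$ is then a regular point or a pole of lower order.

Thus $\Phi(t)/\varphi(t)$ tends, as $t\to p$, to a triangular matrix with unit
diagonal. The meromorphic function $\det\Phi(t)$ is therefore not identically
zero. It has no real poles and only finitely many zeros in each bounded set.
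\end{proof}

\end{document}
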